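# Return Values and the Size of Temporally Abstract Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite state controller running in a Markov decision process (MDP) can be summarized by one action of a semi-Markov decision process (SMDP). This paper asks the converse question: how large a controller is ever needed to produce a given abstract action? When one controller is to be reused in $m$ MDPs, the answer depends on whether its subroutines can return values. If they can, every policy is matched to within $\varepsilon$, in all $m$ MDPs at once, by a hierarchical controller of size $|\mathcal A|(nm\log H/\varepsilon)^{O(m)}$. Here $n$ is the number of states, $\mathcal A$ is the action set and $H$ is the effective horizon. If each subroutine has a single stop state, or any fixed number of them, there are three MDPs with three states for which size $\Omega(H^{1/4})$ is necessary at constant accuracy, however deep the hierarchy.

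## 1 Introduction

Temporal abstraction lets an agent plan with whole behaviors in place of single steps. Parr (1998) identified the step that its many forms share: a policy, written as a hierarchical stochastic finite state controller, becomes one action of an SMDP. In an MDP with $n$ states, that action is described by $n(n+1)$ numbers, whatever the size of the controller.

It is natural to ask whether these few numbers can be turned back into a small controller. For a single MDP, a classical argument shows that they can, without hierarchy. However, Parr emphasizes that a controller can be carried unchanged from one problem to another. A reused controller has an SMDP action in each problem, and it may produce these actions by gradually working out which problem it is in. This takes memory, which can grow polynomially with the horizon.

Two lines of work bear on the question. One studies the memory needed to test hypotheses (Hellman & Cover 1970; Berg, Ordentlich, & Shayevitz 2023) or to control one of several MDPs (Raskin & Sankur 2014; Chatterjee et al. 2025). Its machines have no subroutines. The other shows that particular hierarchical machines are exponentially smaller than their flat equivalents (Alur & Yannakakis 2001; Hahn et al. 2022; Furelos-Blanco et al. 2023). Neither says whether *every* behavior has a small hierarchical description.

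This paper shows that it does, provided that subroutines can return values. For a fixed number of problems, the SMDP actions of any policy are approximated by those of a controller whose size is polylogarithmic in the horizon (Theorem 1). No mixing condition and no separation between the problems is assumed.

The proviso is necessary. In Parr's definition a machine has one stop state, so a caller learns only the environment state in which its subroutine finished. Under this restriction, three problems already force size polynomial in the horizon (Theorem 2). The reason is geometric. The evidence about three problems performs a random walk in the plane. A subroutine with few outcomes can report its displacement accurately only by finishing near one of a few points, and planar walks rarely come close to given points.

Sections 2 and 3 define MDPs, abstract actions and controllers. Section 4 constructs small controllers, and Section 5 proves the lower bound. The final section discusses what remains open.

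## 2 Markov Decision Processes

We consider $m$ MDPs $(\mathcal S,\mathcal A,\mathcal T_i,\mathcal R_i)$, called *problems*. They share a set of $n$ states, a finite action set and a discount factor $\beta$. Rewards lie in $[0,1]$, and the horizon is $H=1/(1-\beta)\ge2$.

A *policy* repeatedly chooses an action or chooses to stop. It may randomize and may use the whole history of states and actions. It does not observe the rewards or the index $i$. A *rule* is a policy whose random choice depends only on the current state.

If a policy is launched at $s$ and stops at time $\tau\le\infty$, its SMDP action in problem $i$ is given by

$$c_i(s,s')=E_i[\beta^\tau\mathbf 1\{s_\tau=s'\}],\qquad k_i(s)=E_i\sum_{t<\tau}\beta^t\mathcal R_i(s_t,a_t).$$

Two policies are *$\varepsilon$-equivalent* if, for every $i$ and $s$,

$$\sum_{s'}|c_i(s,s')-c_i'(s,s')|+|k_i(s)-k_i'(s)|/H\le\varepsilon .$$

Their Q-values then differ by at most $\varepsilon H$ under every value function with range $[0,H]$.

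It is convenient to treat the discount as a risk of termination. Stopping at $s$ leads to a terminal state $z_s$. Action $a$ leads to a terminal state $z_{s,a}$ with probability $1-\beta$, and to $s'$ with probability $\beta\mathcal T_i(s,a,s')$. We write $p_i(e)$ for the probability of a transition $e$ in this process, given its state and choice. The distribution of the terminal state determines the SMDP action.

The following fact is a standard form of the result of Derman and Strauch (1966).

**Lemma 1** *Consider one such process, possibly interrupted after each transition with a probability that depends only on that transition. For every policy $\pi$ and starting state, there is a rule $\sigma$ that uses each transition the same expected number of times before the interruption.*

**Proof** Let $\sigma$ make each choice at $s$ in proportion to the expected number of times that $\pi$ makes it. Under both policies, the vector of expected state visits solves $x=x_0+xP_\sigma$. Here $x_0$ indicates the start, and $P_\sigma$ is the matrix of uninterrupted nonterminal transitions. Its row sums are at most $\beta$, so the solution is unique. ■

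As an example, consider three *die problems*. The state is the last face shown by a three-sided die, which in problem $i$ is slightly loaded toward face $i$:

$$\mathcal T_i(s,a,s')=\frac{1+\gamma\mathbf 1\{s'=i\}}{3+\gamma},\qquad\gamma=H^{-1/2}.$$

An action is a forecast of $i$, taken from a finite Euclidean $\varepsilon$-net of the probability vectors on $\{1,2,3\}$. The reward is $\mathcal R_i(s,a)=1-\|a-\mathbf e_i\|^2/2$, where $\mathbf e_i$ is the $i$th unit vector. The *forecaster* plays the action nearest to the posterior distribution of $i$ under a uniform prior, and stops after $\lceil H\ln(1/\varepsilon)\rceil$ steps.

## 3 Hierarchical Controllers

A *controller* is a finite list of machines, the first of which is the root. Each machine has an initial state, and its states are of four kinds:

- An *action* state executes a specified action and moves to a specified next state.
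- A *branch* state draws the next machine state from a distribution that depends on the environment state.
- A *call* state runs a machine that appears later in the list. It specifies a next state for each stop state of that machine.
- A *stop* state returns to the caller or, in the root, stops the policy.

Only action states take time. We require that an action or a root stop state is always reached eventually, with probability one. The *size* $|C|$ of a controller is its total number of states. Its *depth* $D$ is the number of machines in its longest chain of calls, so $D\le|C|$. A controller of depth one is *flat*.

With one stop state per machine, these are the controllers of Parr (1998) and the fully specified machines of Parr and Russell (1998), with the environment state observed. Additional stop states act as return values, like the exits of Alur and Yannakakis (2001). They count toward the size.

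For one problem, Lemma 1 settles the question. A flat controller of size $O(n|\mathcal A|)$ remembers its launch state and follows the corresponding rule. This reproduces the SMDP action exactly.

A coin shows how hierarchy might help with several problems. Let machine $0$ toss the coin once, and read the result as $\pm1$. Let machine $j$ call machine $j-1$ repeatedly, adding up the faces showing at each return, until the sum is $\pm2$. Then machine $j$ returns exactly when heads minus tails has changed by $\pm2^j$, and the last face gives the sign. This counts to $\sqrt H$ with $O(\log H)$ states and no return values. We will see that the compression generalizes, but that the absence of return values does not.

## 4 From actions to policies

The construction first treats a scalar objective. It divides time into epochs that each carry little evidence about the problem, and uses one rule in each epoch. Subroutines add up the evidence within an epoch. A separation argument then recovers the whole SMDP action.

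### 4.1 Tasks and epochs

A *task* assigns a payoff in $[0,1]$ to each terminal state in each problem. For weights $b\in[0,\infty)^m$, write $|b|=\sum_ib_i$. Let $V(x,b)$ be the supremum, over policies started at $x$, of the $b$-weighted sum of expected payoffs.

Call a function of $b$ *regular* if it is a supremum of linear functions with coefficients in $[0,1]$. A regular function is convex, positively homogeneous, nondecreasing and 1-Lipschitz in the $\ell_1$ norm, and it lies between $0$ and $|b|$. The function $V(x,\cdot)$ is regular, as are maxima and averages of regular functions.

Fix $\eta\in(0,1/2]$ and set

$$\zeta=\frac{\eta}{24n},\quad \delta=\Big(\frac{\eta\zeta}{m}\Big)^2,\quad \vartheta=5m\,e^{-1/\sqrt\delta},\quad N=\Big\lceil\frac{53m^2}{\delta^2}\ln\frac1\eta\Big\rceil,\quad R=\lceil N/\eta\rceil .$$

None of these depends on $H$. Since $m$, $N$ and $1/\eta$ are bounded by fixed powers of $1/\delta$, we have $N\vartheta=O(\eta)$. Also $\zeta\le1/8$ and $\vartheta\le1/4$. All implied constants in this section are absolute. Products, exponentials and logarithms of vectors are taken coordinatewise.

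For a nonempty set $I$ of problems, the *reference process* has transition probabilities $p=|I|^{-1}\sum_{i\in I}p_i$. Expectations below refer to this process. For $i\in I$, put $\ell_i(e)=p_i(e)/p(e)$. Given the state and choice, $\ell_i$ has mean one. Define

$$\kappa(s,a)=E\Big[\sum_{i\in I}(\ell_i-1)^2\,\Big|\,s,a\Big],\qquad q(s,a)=\frac{12\kappa(s,a)}{\delta^2+12\kappa(s,a)}.$$

A transition is *large* if $\sum_{i\in I}(\ell_i-1)^2>\delta^2$. With each transition from $(s,a)$, an independent *alarm* rings with probability $q(s,a)$. An *epoch* ends with the first transition that is large, is terminal, or is accompanied by an alarm.

Write $e_0,\dots,e_{\tau-1}$ for the transitions of an epoch, and $\Lambda_t=\prod_{u<t}\ell(e_u)$ for the vector of likelihood ratios. Then $E\Lambda_{\tau,i}=1$, because an epoch ends with probability one in problem $i$. The vector $b\Lambda_t$ is understood to be zero outside $I$. Let $G$ denote the geometric mean of the coordinates in $I$.

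**Lemma 2** *Under any policy, for $i\in I$ and $y\ge0$,*

$$P\big(\max_{t<\tau}|\ln\Lambda_{t,i}|\ge y\big)\le2e^{-y/\delta},\tag{1}$$

$$E[G(\Lambda_\tau);\ s_\tau\text{ is not terminal}]\le1-\delta^2/(53m^2).\tag{2}$$

**Proof** For $r=\pm1/\delta$ and $|x-1|\le\delta$, Taylor's theorem gives

$$x^r\le1+r(x-1)+12r^2(x-1)^2.$$

The right side is positive for all $x$. Hence, at each step,

$$E[\ell_i^r;\text{ the epoch continues}]\le(1-q)(1+12\kappa/\delta^2)=1.$$

Thus $\Lambda_{t,i}^r\mathbf 1\{t<\tau\}$ is a nonnegative supermartingale, and the maximal inequality gives (1).

For (2), note that the coordinates of $\ell(e)$ lie in $[0,m]$ and average to one. The inequality $\ln x\le x-1-(x-1)^2/(2m)$ on this interval gives

$$1-G(\ell)\ge\frac1{4m^2}\sum_{i\in I}(\ell_i-1)^2 .$$

In particular, $G(\Lambda_t)$ never increases. At any step, the probability of a large transition or an alarm is at most $13\kappa/\delta^2\le(52m^2/\delta^2)E[1-G(\ell)]$. Multiply by $G(\Lambda_t)$ and sum over $t<\tau$. The left side $x$ of (2) then satisfies

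$$x\le\frac{52m^2}{\delta^2}\big(1-EG(\Lambda_\tau)\big)\le\frac{52m^2}{\delta^2}(1-x),$$

which implies (2). ■

### 4.2 Replacing a policy within an epoch

Lemma 1 replaces a policy by a rule in the reference process, but it does not preserve the distribution of $\Lambda_\tau$. We control the difference by smoothing.

Let $U$ have independent coordinates with density $e^{-|u|/\eta}/(2\eta)$, and put $\bar f(b)=Ef(be^U)$. If $f$ is regular, then $\bar f$ is convex and homogeneous, with $|\bar f-f|\le2\eta|b|$ and $\bar f\le2|b|$. For any nonnegative $f$, shifting the density gives

$$\bar f(be^y)\le e^{\|y\|_1/\eta}\,\bar f(b)\qquad\text{for all }b,y.\tag{3}$$

**Lemma 3** *Suppose that each function $h(e,\cdot)$ is finite and nonnegative and satisfies inequality (3). Fix $b$, and suppose that*

$$J(\pi)=E^\pi\sum_{t<\tau}h(e_t,b\Lambda_t)$$

*is at most $2$ for every policy and starting state. If $\sigma$ is the rule that Lemma 1 associates with $\pi$ for one epoch, then*

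$$|J(\pi)-J(\sigma)|\le6\zeta\min\{J(\pi),J(\sigma)\}+12\vartheta .$$

**Proof** The quantity $J_0=E\sum_{t<\tau}h(e_t,b)$ is the same for $\pi$ and $\sigma$. Let $B$ be its supremum over policies and starting states. This is finite because $E\tau\le H$.

Put $Y_t=\|\ln\Lambda_t\|_1/\eta$ and $Z_t=e^{Y_t}\mathbf 1\{Y_t>\zeta\}$. By (3),

$$|h(e_t,b\Lambda_t)-h(e_t,b)|\le(2\zeta+Z_t)\,h(e_t,b).$$

By (1), $P(\max_{t<\tau}Y_t\ge y)\le2m\,e^{-y\eta/(m\delta)}$. Integrating gives $E\max_{t<\tau}Z_t\le\vartheta$.

From the first time that $Z_t$ exceeds a level $z$, the remaining sum of $h(e_t,b)$ has conditional expectation at most $B$. Integrating over $z$ yields $E\sum_{t<\tau}Z_th(e_t,b)\le B\vartheta$. Therefore, for every policy and start,

$$|J-J_0|\le2\zeta J_0+B\vartheta .$$

This gives $B\le2+B/2$, so $B\le4$. It follows that $J_0\le\frac43(J+4\vartheta)$ for both $\pi$ and $\sigma$. Substituting into $|J(\pi)-J(\sigma)|\le4\zeta J_0+8\vartheta$ proves the claim. ■

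Now define the value of using $j$ epochs, with one rule in each. Let $W_0(s,b)$ be the weighted payoff for stopping at $s$, and let

$$W_j(s,b)=\sup_{I,\sigma}E^\sigma W_{j-1}(s_\tau,b\Lambda_\tau).$$

At terminal states, $W_j=V$. Each $W_j$ is regular. The sequence is nondecreasing in $j$, because a rule may stop at once.

**Lemma 4** $V(s,b)\le W_R(s,b)+O(m\eta)|b|$.

**Proof** Put $v=R^{-1}\sum_{j=1}^RW_j$, so that $v\le W_R$. We will construct a function close to $v$ whose expectation can barely increase during an epoch, under any policy. Define

$$u(x,b)=\frac1n\sum_{y\in\mathcal S}\max\{v(y,b),v(x,b)\},\qquad w=v-\eta(u-v),$$

$$\Phi(b)=\sum_{y\in\mathcal S}\big(v(y,b)+u(y,b)\big).$$

Both $v$ and $u$ are regular.

Consider an epoch starting from $(s,b)$, where $b$ is supported on $I$ and $|b|=1$. Write $(s',b')=(s_\tau,b\Lambda_\tau)$ and $\Delta^\pi f=E^\pi f(s',b')-f(s,b)$. Let $d(x,\cdot)=|v(x,\cdot)-v(s,\cdot)|$.

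*Rules.* For any rule $\sigma$, the definition of $W_j$ gives $\Delta^\sigma v\le1/R$. Let $X_y=v(y,b')-v(s',b')$. Since $Eb'=b$, Jensen's inequality gives

$$E^\sigma X_y\ge v(y,b)-v(s,b)-1/R .$$

Hence $E^\sigma X_y^+\ge(v(y,b)-v(s,b))^+-1/R$. For $y=s$, the identity $X^+=(|X|+X)/2$ gives the stronger bound $E^\sigma X_s^+\ge\frac12E^\sigma d(s',b')-1/R$.

The function $u-v$ is the average of these positive parts. Therefore $\Delta^\sigma w\le2/R-(\eta/2n)E^\sigma d(s',b')$. Apply this with $be^U$ in place of $b$, using homogeneity, and average over $U$. Since $\eta/2n=12\zeta$, we obtain

$$\Delta^\sigma\bar w\le4/R-12\zeta\,E^\sigma\bar d(s',b').\tag{4}$$

*Arbitrary policies.* Let $\pi$ be any policy and let $\sigma$ be its rule for the epoch. For $f=v$ or $f=u$, let $f_+$ and $f_-$ be the positive and negative parts of $f(x,\cdot)-f(s,\cdot)$. Then

$$\Delta\bar f=\big[E\bar f(s,b')-\bar f(s,b)\big]+E\,\overline{f_+}(s',b')-E\,\overline{f_-}(s',b').$$

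Each of the three terms is at most $2$ and has the form required by Lemma 3:

- For the first, take $h$ to be the expected one-step increase of $\bar f(s,\cdot)$, given the state and choice of $e$. This is the smoothing of a function that is nonnegative by convexity. Under $\pi$, the term is at most $\Delta^\pi\bar\Phi$, since every summand of $\bar\Phi$ is convex.
- For the other two, take $h(e,b)$ to be $\overline{f_\pm}(x,b\ell(e))$ times the probability that the epoch ends given $e$, where $x$ is the destination of $e$. Under $\sigma$, these two terms sum to at most $E^\sigma\bar d(s',b')$.

Since $w=(1+\eta)v-\eta u$, Lemma 3 gives

$$|\Delta^\pi\bar w-\Delta^\sigma\bar w|\le12\zeta\big(\Delta^\pi\bar\Phi+E^\sigma\bar d(s',b')\big)+72\vartheta .$$

Together with (4), this shows that $F=\bar w-12\zeta\bar\Phi$ satisfies

$$\Delta^\pi F\le4/R+72\vartheta.\tag{5}$$

Moreover, $F$ is homogeneous and $|F-v|\le6\eta|b|$.

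*Induction on the number of problems.* Let $\epsilon_j\ge0$ be the least number such that $V-v\le\epsilon_j|b|$ whenever $b$ has at most $j$ nonzero coordinates. Thus $\epsilon_0=0$.

Let $b$ have support $I$, with $|I|=j$ and $|b|=1$. Run any policy for $N$ epochs, or until termination, reaching state $x$ and weights $b''$. Its weighted payoff is at most $EV(x,b'')$. The total weight has mean one after each epoch, so (5) gives

$$Ev(x,b'')\le v(s,b)+12\eta+N(4/R+72\vartheta)=v(s,b)+O(\eta).$$

If $x$ is terminal, then $V=v$ there. Otherwise, deleting the smallest coordinate of $b''$ in $I$ shows that

$$V(x,b'')-v(x,b'')\le\epsilon_{j-1}|b''|+G(b'').$$

By (2) and the choice of $N$, the last term contributes at most $\eta$ in expectation. Hence $\epsilon_j\le\epsilon_{j-1}+O(\eta)$. ■

The idea of smoothing the value of a restricted class of policies, and then testing it against all policies, comes from Krylov's (1999) work on controlled diffusions. Inequality (3) is the property of Laplace noise used in differential privacy (Dwork et al. 2006).

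### 4.3 Building the controller

Lemma 4 does not yet bound the size of a controller. Choosing the next rule requires $\Lambda_\tau$, which may be a product of about $H$ factors, each very close to one. This is where subroutines are needed.

**Lemma 5** *For every task, there is a controller of size $|\mathcal A|(nm\log H/\eta)^{O(m)}$ and depth $O(\log(nmH/\eta))$ whose average payoff over the $m$ problems is within $O(m\eta)$ of the best possible, from every starting state.*

**Proof** Put $\theta=\eta/R$, $L=\lceil\log_2(H\ln(1/\theta))\rceil$ and $\rho=\theta/(4\sqrt{L+1})$. Consider the grid consisting of $0$ and the numbers $\pm2^{-L}\rho(1+\rho)^j$ for $j\ge0$. To *round* $x$ is to choose between its two neighboring grid points so that the mean is $x$. The variance is at most $\rho^2(x^2+4^{-L})$.

*The subroutines.* Given $I$ and $\sigma$, we build machines of levels $0,\dots,L$. Each returns a vector of grid points indexed by $I$, together with a flag. The flag either says that the epoch continues or gives the state and choice of its last transition.

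Level $0$ makes one choice according to $\sigma$, executes it unless it is to stop, and samples the alarm. If the epoch continues, it returns $\ln\ell(e)$, rounded. Otherwise it returns zero and the appropriate flag. A transition that is impossible in the reference process is treated as large.

Level $j$ calls level $j-1$. If the epoch has ended, it returns the result. Otherwise it calls level $j-1$ again, and returns the rounded sum of the two vectors with the second flag.

Values at level $j$ have magnitude at most $4^{j+1}$, so only $(L/\theta)^{O(1)}$ grid points are used. Each machine holds at most two vectors and one flag. Its size is therefore $n|\mathcal A|(L/\theta)^{O(m)}$.

*Their accuracy.* Fix $i\in I$. Let $\xi_t=\ln\ell_i(e_t)$ for $t<\tau-1$, and let $\xi_t=0$ afterwards. For $|x-1|\le\delta$ we have $|\ln x|\le2|x-1|$ and $|\ln x-(x-1)|\le(x-1)^2$. Large transitions contribute at most $\kappa/\delta$ to $E|\ell_i-1|$. Thus, given the history and the choice at a time $t<\tau$,

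$$E\xi_t^2\le4(1-q)\kappa\le q,\qquad|E\xi_t|\le(1-q)(\kappa+\kappa/\delta)\le q .$$

Let $Q=\sum_{t<\tau}q(s_t,a_t)$. At most one alarm rings in an epoch, so the part of $Q$ remaining at any time has conditional expectation at most one. Hence $EQ\le1$ and $EQ^2\le2$. Split each $\xi_t$ into its conditional mean and a martingale difference. For any fixed partition of time into blocks, this gives

$$\sum_{\text{blocks}}E\Big(\sum_{t\in\text{block}}\xi_t\Big)^2\le2EQ+2EQ^2\le6 .$$

Regard the computation as a full binary tree, padded with zeros after the epoch ends. Rounding does not affect the trajectory within the epoch. Given that trajectory, the errors of disjoint blocks are independent and have mean zero. The sum $r_j$ of the mean squared errors at level $j$ therefore satisfies

$$r_j\le(1+\rho^2)r_{j-1}+7\rho^2,\qquad r_{-1}=0 .$$

So $r_L\le14(L+1)\rho^2\le\theta^2$. When $\tau\le2^L$, the vector $\hat Z$ returned at level $L$ estimates $\ln\Lambda_{\tau-1}$.

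*The root.* The root holds a counter $j$, initially $R$, and a probability vector $b$, initially uniform. The vector belongs to an $\ell_1$ $\theta$-net of the simplex, of size $(m/\theta)^{O(m)}$.

At state $s$, the root stops if $j=0$. Otherwise it calls level $L$ for a pair $(I,\sigma)$ that attains $W_j(s,b)$ to within $\theta$. It stops if $\sigma$ chose to stop or if the epoch is unfinished. In the remaining case it decrements $j$ and forms

$$\tilde b=b\,\exp(\min\{\hat Z,1\})\,\ell(e_{\tau-1}).$$

Its new vector $\hat b$ is a net point nearest to $\tilde b/|\tilde b|$, or an arbitrary one if this ratio is undefined.

Compare $\tilde b$ with $b'=b\Lambda_\tau$. The function $\exp(\min\{x,1\})$ is $e$-Lipschitz, and $\ell_i\le m$. By (1), the truncation at $1$ costs $O(me^{-1/\delta})=O(m\theta)$ in expectation. Hence $\|\tilde b-b'\|_1$ has expectation $O(m\theta)$ over the runs in which an update occurs. The same holds for

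$$\big\|\,|b'|\hat b-b'\big\|_1\le2\|\tilde b-b'\|_1+\theta|b'| .$$

Both $W_{j-1}$ and the weighted payoff of any fixed continuation are 1-Lipschitz in the weights. Continuing from $\hat b$ therefore adds $O(m\theta)$ to the loss. Unfinished epochs have total weight at most $\beta^{2^L}\le\theta$, and problems outside $I$ contribute nonnegative payoffs.

By induction, the weighted payoff from $(j,s,b)$ is at least $W_j(s,b)-O(jm\theta)$. Taking $j=R$ and applying Lemma 4 gives the stated accuracy. There is one chain of $L+1$ machines for each triple $(j,s,b)$, which gives the size and depth. ■

**Theorem 1** *For any $m$ problems, any policy $\pi$ and any $\varepsilon\in(0,1/2]$, there is a controller that is $\varepsilon$-equivalent to $\pi$ and has size*

$$|\mathcal A|\Big(\frac{nm\log H}{\varepsilon}\Big)^{O(m)}$$

*and depth $O(\log(nmH/\varepsilon))$.*

**Proof** Fix a launch state $s$. Collect the numbers $c_i(s,s')$ and $k_i(s)/H$ into a vector $x(\pi)$ of dimension $m(n+1)$.

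Given a vector $y$ with entries $y_{i,s'},y_i\in[-1,1]$, define a task. In problem $i$ it pays $(1+y_{i,s'})/2$ at $z_{s'}$, and $(1+y_i\mathcal R_i(s',a))/2$ at $z_{s',a}$. The average payoff of $\pi$ is $\frac12+y\cdot x(\pi)/(2m)$.

Take $\eta$ to be a sufficiently small multiple of $\varepsilon/m^2$. For every $y$, Lemma 5 then supplies a controller $C$ with $y\cdot x(C)\ge y\cdot x(\pi)-\varepsilon/2$. By the separation theorem, the $\ell_1$ distance from $x(\pi)$ to the convex hull of these vectors $x(C)$ is at most $\varepsilon/2$. By Carathéodory's theorem, some mixture of at most $m(n+1)+1$ of them is within $\varepsilon$.

A new root reads the launch state, samples from the corresponding mixture, calls the chosen controller and then stops. ■

The subroutines combine two familiar numerical devices: pairwise summation (Higham 1993) and unbiased storage on a geometric scale (Morris 1978). Because their precision is relative, the construction does not depend on how close the problems are to each other. By comparison, the sampling strategies of Raskin and Sankur (2014) use memory that grows polynomially in the inverse gap between transition probabilities. Hierarchical controllers have also been synthesized under partial observability from a given task decomposition (Hansen & Zhou 2003). Theorem 1 needs no such decomposition.

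## 5 Limiting return values

Suppose now that each machine has at most $K$ stop states. In the die problems, a call then has at most $3K$ outcomes. We show that a controller equivalent to the forecaster must track a planar random walk, that it can make little use of long calls, and that it must therefore have many states.

### 5.1 Forecasting as tracking

Let $C$ be $\varepsilon$-equivalent to the forecaster. Replace each stop state of its root by an action state that loops forever. This leaves the size and depth unchanged and can only increase the rewards.

We run this controller with a *fair* die. Let $T$ be independent of the run, with $P(T=t)=(1-\beta)\beta^t$, and let $a_T$ be the forecast made after $T$ rolls. Associate the three faces with unit vectors $\omega_1,\omega_2,\omega_3$ at angles of $120^\circ$. Let $Y_t$ be the sum of the vectors for the first $t$ rolls.

**Lemma 6** *For every $\lambda>0$ there is an $\varepsilon>0$, independent of $H$ and $C$, for which some function $f:\mathcal A\to\mathbb R^2$ satisfies $E|f(a_T)-Y_T|^2\le\lambda H$.*

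**Proof** Let $b_t$ be the posterior after $t$ rolls. Under the uniform prior on the three problems, forecast $a$ earns $\|a-b_t\|^2/2$ less than forecast $b_t$ would. The forecaster loses at most $\varepsilon^2/2+\varepsilon$ in normalized reward, and $C$ loses at most $\varepsilon$ more. So $E_i\|a_T-b_T\|^2\le5\varepsilon$ for some $i$.

For one roll, the likelihood ratio of the fair die to die $i$ has second moment

$$1+\frac{2\gamma^2}{9(1+\gamma)}\le1+\frac1{4H}$$

under die $i$. For $T$ rolls, its second moment is therefore at most $4/3$. By Cauchy–Schwarz, $E\|a_T-b_T\|\le3\sqrt\varepsilon$ with the fair die.

Put $Y'=Y_T\ln(1+\gamma)$. The posterior $b_T(j)$ is proportional to $\exp(\frac23\langle Y',\omega_j\rangle)$. Thus $b_T=\psi(Y')$ for a fixed homeomorphism $\psi$ from the plane to the interior of the simplex. Also $E|Y'|^4\le2\gamma^4ET^2\le4$.

Choose a continuous cutoff $\phi:\mathbb R^2\to[0,1]$ with compact support that equals one for $|y|\le r$. Define $g(\psi(y))=\phi(y)y$, and set $g=0$ on the boundary of the simplex. Then $E|g(b_T)-Y'|^2\le4/r^2$. The function $g$ is bounded and uniformly continuous, so $E|g(a_T)-g(b_T)|^2\to0$ as $\varepsilon\to0$, uniformly in $H$ and $C$.

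Take $f=g/\ln(1+\gamma)$, choosing first $r$ large and then $\varepsilon$ small. Since $\ln(1+\gamma)\ge\gamma/2$, the claim follows. ■

We realize $T$ within the run. At each action state, the run ends with probability $1-\beta$ and outputs $f(a)$. Otherwise the die is rolled. A *move* is one transition of the controller, of any kind. A *configuration* consists of the pending call states, the current machine state and the current face.

Let $\alpha$ be the expected output given the current configuration, and let it equal the output once the run has ended. Indexed by moves, both $\alpha$ and $Y$ are square-integrable martingales. So is

$$X=\alpha-Y .$$

Call $|\Delta X|^2$ the *error* of a move. Martingale increments are orthogonal, so Lemma 6 bounds the expected total error by $\lambda H$.

### 5.2 Long calls

A call is *open* from its start until its machine reaches a stop state, in which case it *returns*, or until the run ends, in which case it is *unfinished*. Its *age* is the number of rolls since it started, and $\tau$ now denotes its final age. The moves of a call include those of its nested calls, and ages are measured at the beginning of a move. Probabilities concerning one call are conditional on the history at its start.

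**Lemma 7** *There are $\rho>0$ and a positive integer $L_0$, depending only on $K$, such that for every call and every integer $L\ge L_0$,*

$$P(\text{it returns with }2L\le\tau<4L)\le\frac{P(\tau\ge L)}{64}+\frac{E\,\mathcal E_L}{\rho^2L},$$

*where $\mathcal E_L$ is the total error of its moves at ages in $[L,4L)$.*

**Proof** We can choose $\rho$ and $L_0$ so that, for every point $z$ and every $L\ge L_0$,

$$P\Big(\min_{L\le t\le3L}|Y_t-z|\le\rho\sqrt L\Big)\le\frac1{192K}.\tag{6}$$

If not, there are counterexamples with $\rho\to0$ and $L\to\infty$. By the maximal inequality, the points $z/\sqrt L$ stay bounded, so a subsequence converges. Donsker's theorem then implies that planar Brownian motion hits the limit point during $[1,3]$ with positive probability. This is impossible, because planar Brownian motion almost surely avoids any given point at positive times (see Mörters & Peres 2010).

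When the call returns, its configuration is one of at most $3K$ that were determined at its start. So $\alpha$ then takes one of at most $3K$ known values.

Condition on the history at the moment when the age reaches $L$. Follow $X$ until the call ceases to be open or reaches age $4L$. If the call returns with $2L\le\tau<4L$, one of two things has happened. Either $X$ has changed by more than $\rho\sqrt L$, or the walk formed by the subsequent rolls has come within $\rho\sqrt L$ of one of $3K$ known points at a time in $[L,3L]$. Chebyshev's inequality bounds the first event, and (6) bounds the second. ■

Fix a positive integer $M$, and define

$$w(t)=\min\{1,\sqrt{M/t}\},\qquad w(0)=1,\qquad\Psi(t)=t\,w(t).$$

A call is *long* if $E\Psi(\tau)>8L_0P(\tau\ge1)$, and *short* otherwise. This is determined when the call starts. A roll is *young* if it is made while some open long call has age less than $M$.

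**Lemma 8** *The expected number of young rolls is at most $128\lambda H/\rho^2+8D\sqrt{MH}$.*

**Proof** First consider one long call. Multiply the bound of Lemma 7 by $\Psi(4L)$ and sum over $L=L_0,2L_0,4L_0,\dots$. We use three facts:

- $\Psi(4L)\le4\Psi(L)$.
- The sum of $\Psi(L)$ over these $L\le\tau$ is at most $4\Psi(\tau)$, because $\Psi(2L)\ge\sqrt2\,\Psi(L)$.
- An age $t$ lies in at most two of the intervals $[L,4L)$, and for each of them $\Psi(4L)/L\le4w(t)$.

The result is

$$E[\Psi(\tau);\text{ returns},\ \tau\ge2L_0]\le\tfrac14E\Psi(\tau)+\frac8{\rho^2}E\sum_{\text{moves}}w(\text{age})\cdot\text{error}.$$

Final ages below $2L_0$ contribute at most $2L_0P(\tau\ge1)\le\frac14E\Psi(\tau)$, since the call is long. Hence

$$E\Psi(\tau)\le\frac{16}{\rho^2}E\sum_{\text{moves}}w(\text{age})\cdot\text{error}+2E[\Psi(\tau);\text{ unfinished}].\tag{7}$$

Summing (7) over all long calls could charge the same error $D$ times, so we mark only some of them. Define the *load* to be the sum of $w(\text{age})$ over the open marked calls. Mark a long call if the load is less than one when it starts. Since $w$ is nonincreasing, the load is always less than two.

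At most $D$ calls are unfinished, and each has $\Psi(\tau)\le\sqrt{MT}$. Summing (7) over the marked calls therefore gives

$$E\sum_{\text{marked}}\Psi(\tau)\le32\lambda H/\rho^2+2D\sqrt{MH}.$$

At a young roll, the load is at least $1/2$. This is immediate if the long call in question is marked. If it is not, the load was at least one when it started. The calls responsible for that load enclose it, so they are still open. Their ages have grown by less than $M$, and $w(t+M)\ge w(t)/\sqrt2$.

Finally, a marked call contributes $\sum_{t<\tau}w(t)\le2\Psi(\tau)$ to the load summed over all rolls. So the number of young rolls is at most $4\sum_{\text{marked}}\Psi(\tau)$. ■

### 5.3 Counting states

**Theorem 2** *For every $K$ there are $\varepsilon,c>0$ with the following property for all $H\ge2$. If a controller $C$ of depth $D$ has at most $K$ stop states per machine and is $\varepsilon$-equivalent to the forecaster in the three die problems, then*

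$$|C|\,D\ge c\sqrt H .$$

*In particular, $|C|\ge\sqrt c\,H^{1/4}$.*

**Proof** Choose $\lambda\le1/(256L_0)$ so small that $(128/\rho^2+8)\lambda\le1/4$, and take $\varepsilon$ from Lemma 6. Put $M=\lfloor\lambda^2H/D^2\rfloor$. If $M=0$, then $D>\lambda\sqrt H$ and we are done. Otherwise, by Lemma 8, the expected number of young rolls is at most $H/4$.

Cut the run into *windows*, ending a window after every $M$th roll. The expected number of windows is at most $1+H/M\le2H/M$. Within a window, the *old* invocations are the root and the calls that were open when the window began. They belong to different machines, and the stack below each is fixed. Hence at most $3|C|$ configurations can occur with an old invocation in control, and they are known at the start of the window.

An *attempt* begins whenever an old invocation executes an action state or a call state. It ends after the next roll, at the return of that call, or at the end of the run, whichever comes first. It *succeeds* if it contains a roll. Attempts are disjoint, and each lies within one window. Let $A$ be the expected number of successful attempts.

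We first bound $A$ from below. Every roll in a window is made either directly by an old invocation or inside a call that an old invocation started in that window.

- A direct roll is a successful attempt.
- If the call is long, its rolls in the window are young.
- If the call is short, it makes at most $\min\{\tau,M\}\le\Psi(\tau)$ rolls in the window. In expectation, this is at most $8L_0$ times the probability that its attempt succeeds.

Since $ET=H-1\ge H/2$, we get $H/2\le H/4+8L_0A$, so

$$A\ge H/(32L_0).\tag{8}$$

We next bound $A$ from above. Over a successful attempt, $|\Delta Y|=1$. Thus $|\Delta\alpha|\ge1/2$ or $|\Delta X|\ge1/2$, and in either case $1\le2|\Delta\alpha|+4|\Delta X|^2$. Therefore

$$A\le2E\sum_{\text{attempts}}|\Delta\alpha|+4\lambda H .$$

Fix a window and one of its $3|C|$ configurations, and let $z$ be the value of $\alpha$ there. The process $|\alpha-z|$ is a bounded submartingale. During an attempt from this configuration it increases by exactly $|\Delta\alpha|$. Its expected increase during the other moves of the window is nonnegative. Its increase over the whole window is at most the window's $|\Delta\alpha|$. Summing over configurations and windows gives

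$$E\sum_{\text{attempts}}|\Delta\alpha|\le3|C|\;E\sum_{\text{windows}}|\Delta\alpha| .$$

Since $\alpha=Y+X$, orthogonality gives $E\sum_{\text{windows}}|\Delta\alpha|^2\le2H+2\lambda H\le4H$. By Cauchy–Schwarz,

$$E\sum_{\text{windows}}|\Delta\alpha|\le\sqrt{(2H/M)\,4H}\le3H/\sqrt M .$$

Thus $A\le18|C|H/\sqrt M+4\lambda H$. Comparing with (8) gives $|C|\ge\sqrt M/(1152L_0)$. Since $M\ge\lambda^2H/(2D^2)$, the theorem holds with $c=\lambda/(2000L_0)$. ■

The theorem also limits controllers with arbitrary return values. Such a controller can be flattened by treating its pending call states and current state as a single state. This produces at most $\min\{|C|^D,2^{|C|}\}$ states, and the stop states of the result can be merged. The case $K=D=1$ then gives

$$|C|\ge(c\sqrt H)^{1/D}\qquad\text{and}\qquad|C|\ge\log_2(c\sqrt H).$$

So for fixed $m\ge3$ and small fixed $\varepsilon$, the dependence of the size on $H$ in Theorem 1 is optimal up to the power of the logarithm. The depth is optimal up to a factor of $O(\log\log H)$ among controllers of polylogarithmic size.

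For flat machines, a $\sqrt H$ barrier is familiar from the work of Hellman and Cover (1970) on finite-memory hypothesis testing. The use of $|\alpha-z|$ to count departures from a point is the discrete form of Tanaka's formula for local time. The distinction between one exit and several is known to affect decidability in recursive MDPs (Etessami & Yannakakis 2015). There the recursion belongs to the environment. Here the environment has three states, and the distinction determines how large the agent must be.

## 6 Discussion

This paper reverses the transformation from controllers to SMDP actions. For one problem, a flat controller of size independent of the horizon is enough. For any fixed number of problems, a hierarchy of polylogarithmic size is enough if its subroutines return values. For three problems, a hierarchy without return values can be exponentially larger.

The gap bears on the design of hierarchical agents. In the SMDP view, and in the options framework built on it (Sutton, Precup, & Singh 1999), the outcome of an abstract action is the state in which it ends. That outcome is sufficient when the MDP is known. A subroutine that is reused across MDPs also gathers evidence, and Theorem 2 shows that the final state can be too narrow a channel for it. This gives a quantitative reason for richer languages that let machines communicate through variables (Andre & Russell 2001).

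Several limits should be kept in mind. Theorem 1 is an existence result, and no efficient algorithm for finding the controller is claimed. It is not known whether the power of $\log H$ must grow with $m$. The accuracy in Theorem 2 is a small constant that depends on $K$, and the exponent $1/4$ is not claimed to be optimal. That proof also uses the absence of recursion.

Two further questions seem especially natural. The coin example suggests that one stop state might suffice for any two problems, but general transition models mix evidence at many scales, and the example does not cover them. Finally, Parr's controllers may see only features of the state. Theorem 2 applies to that setting as well. Whether Theorem 1 does is open, because its smoothing argument relies on the hidden index remaining fixed throughout a run.
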